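# The Statistical Price of Non-Convexity when Data is Sparse

Claude

*Autonomous unpublished manuscript*

**Abstract**

For convex losses on sparse data, the minimax rate of stochastic optimization depends only on how often each feature occurs. We ask whether this rate needs convexity. Suppose each example has $k$ tokens, drawn from a vocabulary of size $d$ by a model with $\tau$ topics. For arbitrary coordinatewise Lipschitz losses, we show that the worst-case sample complexity of relative error $\varepsilon$ is $(d/k+k\tau)/\varepsilon^2$, up to a factor $\log^3 k$ in the second term. The first term is the convex sample complexity, whereas existing contraction inequalities give $d/\varepsilon^2$. Convexity is thus statistically irrelevant until $k$ is about $\sqrt{d/\tau}$. The same threshold governs the optimality of empirical risk minimization for convex losses. Our upper bound extends to arbitrary feature frequencies and to adversarially chosen losses, and it fails if the tokens have only bounded independence.

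## 1 Introduction and problem setting

We consider the stochastic optimization problem

$$\operatorname*{minimize}_{x\in\mathcal X}\ f(x):=\mathbb E[F(x;\xi)],\qquad \mathcal X=[-R,R]^d, \tag{1}$$

in which each sample $\xi\sim P$ involves only a small set $S=S(\xi)\subset[d]$ of features. A sample may also carry arbitrary labels. Our only requirement on the loss is that

$$|F(x;\xi)-F(y;\xi)|\le\sum_{j\in S}M_j|x_j-y_j|\quad\text{for all }x,y\in\mathcal X. \tag{2}$$

For $N$ samples and feature frequencies $p_j:=P(j\in S)$, define the vector $r\in\mathbb R^d$ by

$$r_j:=RM_j\min\Big\{p_j,\sqrt{p_j/N}\Big\}. \tag{3}$$

Duchi, Jordan, and McMahan [7] show that when $F$ is also convex, the minimax error is of order $\|r\|_1$, and that AdaGrad attains it. In particular, it does not matter which features occur together.

To see what this rate says, consider documents of $k$ words from a vocabulary of $d$ equally frequent words, with $M_j=R=1$. The loss has range of order $k$, and error $\varepsilon k$ is attainable from $d/(k\varepsilon^2)$ documents. This can be far fewer than the number of parameters, because each document informs us about $k$ coordinates at once. For a convex loss the explanation is that a subgradient splits into separate messages about the coordinates. A loss that combines the word weights by an arbitrary Lipschitz rule offers no such splitting. Is a document still worth $k$ observations?

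The best bound we know of suggests that it is not. For $|S|\le k$ and equal $M_j$, Maurer's vector contraction inequality [13] bounds the error of empirical risk minimization by $O(\sqrt k\,\|r\|_1)$. In our example this requires $d/\varepsilon^2$ documents, as does a covering argument, and the $\ell_\infty$ inequality of Foster and Rakhlin [10] does no better. Subsampling theorems for constraint satisfaction problems [4, 6] concern related objects, but they sample variables rather than constraints.

We show that the answer depends on how features occur together. For independent features, and more generally for topic models with $\tau$ topics, we prove uniform convergence at the rate

$$\|r\|_1+k\sqrt\tau\,\log^{3/2}k\ \|r\|_2 .$$

The convex rate appears with a universal constant, and non-convexity costs only an additive term. We give a lower bound matching this term up to its logarithm. We also construct documents in which any fixed number of tokens are independent, yet nearly the whole factor $\sqrt k$ is necessary. Our results concern sample complexity and regret; we make no claim of computational efficiency.

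The upper bound combines several existing ideas. Conditioning on a small amount of information is known to make a distribution resemble a product measure [3, 8, 12, 14]. We need a version that gives sub-Gaussian tails on a random set of coordinates, and we apply it at every scale through chained mutual information [2, 15]. To handle adaptively chosen losses, we use a multi-scale form of the rate–distortion potential of Arumugam and Van Roy [1].

**Notation** We write $c,C$ for positive universal constants whose values may change, and $x_S$ for the restriction of $x$ to $S$. Entropy and mutual information, in nats, are $H$ and $I$. For a random vector, $\operatorname{Var}$ is the sum of its coordinate variances. Subtracting $F(0;\xi)$ does not affect optimization error, so in upper bounds we assume $F(0;\xi)=0$.

## 2 Minimax rates without convexity

We model the support of a sample by a *document*: a sequence of tokens $J_1,\dots,J_\ell\in[d]$, of possibly random length $\ell$, with $S=\{J_1,\dots,J_\ell\}$. For a distribution $\mathcal D$ on documents, define the minimax error

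$$\epsilon_N^*(\mathcal D):=\inf_{\widehat x}\ \sup_{P,F}\ \mathbb E\Big[f(\widehat x)-\inf_{x\in\mathcal X}f(x)\Big].$$

The supremum is over losses satisfying (2) and sample distributions whose documents have law $\mathcal D$. The estimator may be randomized, may know $\mathcal D$, and sees $N$ independent samples and their entire loss functions.

### 2.1 Minimax lower bounds

Our first result identifies two sources of error.

**Proposition 1.** *(a) For every $\mathcal D$, we have $\epsilon_N^*(\mathcal D)\ge\|r\|_1/6$.*

*(b) Let $M_j\equiv M$ and $k\ge64$. Suppose there are $\tau$ disjoint blocks of features such that $P(S\subset B,\ |S|\ge k/4)\ge1/(2\tau)$ for each block $B$. Then*

$$\epsilon_N^*(\mathcal D)\ge c\,MRk\min\Big\{1,\sqrt{k\tau/N}\Big\}.$$

The proof is in Appendix A.1. Part (a) is the bound of [7], stated for a fixed document law. For part (b), we encode order $k$ bits in each block of $x$ so that a typical document can decode them. The loss then changes by order $MRk$ according to a single bit.

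With correlated tokens, many more bits can be stored in this way, even if the correlation is invisible to low-order statistics. We prove the following in Appendix A.2.

**Proposition 2.** *Fix integers $\kappa,m\ge2$ and let $M_j\equiv M$. For every sufficiently large integer $b$, with $k=2^b$ and $d=bk^m$, there is a law $\mathcal D$ on documents of $k$ tokens, any $\kappa$ of which are independent and uniform on $[d]$, such that for all $N$*

$$\epsilon_N^*(\mathcal D)\ge c_{\kappa,m}\,\frac{MRk}{b^{2m+2}}\min\Big\{1,\sqrt{d/N}\Big\}.$$

Here $\|r\|_1\le MR\sqrt{kd/N}$, so for $N\ge d$ the factor $\sqrt k$ from vector contraction is necessary up to logarithms. A better bound must use more than the joint frequencies of a fixed number of tokens.

### 2.2 Attaining the minimax rate

We therefore restrict how much the earlier tokens of a document can raise the probability of the next one.

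**Assumption A.** *There are numbers $\pi_j\ge0$ with $\sum_j\pi_j=\tau\ge1$ such that $P(J_s=j\mid \ell,J_1,\dots,J_{s-1})\le\pi_j$ for all $j$ and all $s\le\ell$.*

We also need a bound on document length.

**Assumption B.** *There is $k\ge3$ such that $\mathbb E[\ell^2\mid j\in S]\le k^2$ whenever $p_j>0$.*

Assumption A holds if, given $\ell$, the tokens are drawn independently from a random mixture of $\tau$ fixed topic distributions: take $\pi$ to be the sum of the topics. It holds similarly for a hidden Markov model with $\tau$ states.

Independently occurring features with $p_j\le1/2$ are also covered. Let $\lambda_j=-\log(1-p_j)$ and $\lambda=\sum_j\lambda_j\le2\sum_jp_j$, and draw a $\mathrm{Poisson}(\lambda)$ number of independent tokens with probabilities $\lambda_j/\lambda$. Given $j\in S$, the length is stochastically at most $1+\mathrm{Poisson}(\lambda)$. Hence we may take $\tau=1$ and $k=\lambda+3$.

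Our main theorem allows the labels of each sample to depend on the past. Call $\xi^1,\dots,\xi^N$ *$\mathcal D$-adapted* if the document of each $\xi^t$ has law $\mathcal D$ and is independent of $\xi^1,\dots,\xi^{t-1}$. Put $f_t(x):=\mathbb E[F(x;\xi^t)\mid\xi^1,\dots,\xi^{t-1}]$.

**Theorem 3.** *Let Assumptions A and B hold and let $F$ satisfy (2). For every $\mathcal D$-adapted sequence,*

$$\mathbb E\sup_{x\in\mathcal X}\bigg|\frac1N\sum_{t=1}^N\big(F(x;\xi^t)-f_t(x)\big)\bigg|\le C\Big(\|r\|_1+k\sqrt\tau\,\log^{3/2}k\ \|r\|_2\Big). \tag{4}$$

We prove Theorem 3 in Appendix B. Roughly, after conditioning on a short summary of $x$, the coordinates seen by a fresh document behave as though they were independent. Any Lipschitz loss then fluctuates by order $\sqrt k$ rather than $k$. The second term of (4) pays for the summary.

For independent, identically distributed samples we have $f_t=f$, so every empirical risk minimizer has expected error at most twice (4). It needs no knowledge of $\mathcal D$, and it attains the convex rate whenever the effective number of features $\|r\|_1^2/\|r\|_2^2$ is at least $k^2\tau\log^3k$.

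We give two consequences, both proved in Appendix C. In the *block model*, the features are divided into $\tau$ equal blocks, and a document consists of $k$ independent uniform tokens from one uniformly chosen block.

**Corollary 4.** *Let $M_j\equiv M$ and $k\ge64$, and let $d\ge k\tau$ be a multiple of the integer $\tau$. Every law $\mathcal D$ on documents of $k$ tokens that satisfies Assumption A has*

$$\epsilon_N^*(\mathcal D)\le C\,MRk\min\bigg\{1,\sqrt{\frac{d/k+k\tau\log^3k}{N}}\bigg\}.$$

*The block model satisfies Assumption A and has*

$$\epsilon_N^*(\mathcal D)\ge c\,MRk\min\bigg\{1,\sqrt{\frac{d/k+k\tau}{N}}\bigg\}.$$

We do not know whether any logarithmic factor is needed. For the power law frequencies considered in [7], the threshold becomes a critical exponent.

**Corollary 5.** *Let $M_j\equiv M$, and let the features occur independently with $p_j=\frac12j^{-\alpha}$. With constants depending only on $\alpha$:*

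*(1) If $\alpha>1/2$, then $\epsilon_N^*(\mathcal D)$ is of order $\|r\|_1$ for all $d$ and $N$.*

*(2) If $0\le\alpha<1/2$, then for all sufficiently large $d$ and all $N\ge d$,*

$$c_\alpha\, d^{1/2-\alpha}\le\frac{\epsilon_N^*(\mathcal D)}{\|r\|_1}\le C_\alpha\, d^{1/2-\alpha}\log^{3/2}d.$$

## 3 Empirical risk minimization and online optimization

We now apply Theorem 3 in two further settings: unregularized minimization of convex losses, and online optimization against an adversary.

### 3.1 Empirical risk minimization for convex losses

Feldman [9] shows that an empirical risk minimizer can be far worse than a gradient method even for convex losses. In the block model $\|r\|_2=\|r\|_1/\sqrt d$, so Theorem 3 rules this out when $k^2\tau\log^3k\le d$. In that range, every empirical risk minimizer is minimax optimal at every sample size. An adaptation of Feldman's construction, given in Appendix A.3, provides a converse.

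**Proposition 6.** *Under the conditions of Proposition 1(b), there is a convex problem with document law $\mathcal D$ such that, for every $N\le k\tau/64$, some empirical risk minimizer has expected error at least $cMRk$.*

In the block model with $N=\lfloor k\tau/64\rfloor$, the convex minimax error is $O(MR\sqrt{d/\tau})$. The minimizer in Proposition 6 is therefore suboptimal by a factor of order at least $k\sqrt{\tau/d}$. Up to logarithms, convex problems need more than plain empirical risk minimization exactly when convexity improves the minimax rate.

### 3.2 Adversarial non-convex losses

Duchi et al. [7] observe that their guarantees persist when supports are random but the convex losses are adversarial. The same is true here. In round $t$, a learner privately draws $x(t)\in\mathcal X$, and a fresh document is drawn from $\mathcal D$. An adversary sees this document and all earlier rounds, and chooses any loss $F_t$ satisfying (2) for the document's support. The learner pays $F_t(x(t))$ and observes $F_t$ and the document.

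**Theorem 7.** *Under Assumptions A and B, there is a randomized strategy, depending on $\mathcal D$ and $N$, such that against every adversary*

$$\mathbb E\bigg[\sum_{t=1}^NF_t(x(t))-\min_{x\in\mathcal X}\sum_{t=1}^NF_t(x)\bigg]\le CN\Big(\|r\|_1+k\sqrt\tau\,\log^{3/2}k\ \|r\|_2\Big).$$

The proof is in Appendix C.3. A uniformly random iterate converts any online strategy into an estimator, so our minimax lower bounds also apply to average regret. In the block model, Theorem 7 is thus sharp up to the logarithm, after taking the minimum with the trivial bound $2NMRk$.

## References

[1] D. Arumugam and B. Van Roy. Deciding what to learn: a rate-distortion approach. In *International Conference on Machine Learning*, 2021.

[2] A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. In *Advances in Neural Information Processing Systems 31*, 2018.

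[3] T. Austin. Multi-variate correlation and mixtures of product measures. *arXiv:1809.10272*, 2018.

[4] B. Barak, M. Hardt, T. Holenstein, and D. Steurer. Subsampling mathematical relaxations and average-case complexity. In *Symposium on Discrete Algorithms*, 2011.

[5] B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 18, 2008.

[6] M. Bernasconi, M. Castiglioni, A. Celli, G. Farina, and G. Malavolta. A subsampling theorem for constraint satisfaction problems with large arity. *arXiv:2608.00203*, 2026.

[7] J. C. Duchi, M. I. Jordan, and H. B. McMahan. Estimation, optimization, and parallelism when data is sparse or highly varying. Manuscript, 2013.

[8] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.

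[9] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. In *Advances in Neural Information Processing Systems 29*, 2016.

[10] D. J. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. *arXiv:1911.06468*, 2019.

[11] P. Gemmell and M. Sudan. Highly resilient correctors for polynomials. *Information Processing Letters*, 43, 1992.

[12] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *International Colloquium on Automata, Languages, and Programming*, 2017.

[13] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, 2016.

[14] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

[15] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *Artificial Intelligence and Statistics*, 2016.

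[16] J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *Conference on Learning Theory*, 2009.

## A Proofs of the lower bounds

By rescaling, we take $R=1$ in all appendices, and $M=1$ when the $M_j$ are equal. Both minimax lower bounds use the following form of Assouad's method.

**Lemma 8.** *Suppose each document comes with a random subset $Q$ of a finite index set $\mathcal I$ and with functions $h_i:\mathcal X\to\mathbb R$ for $i\in Q$, such that $\sum_{i\in Q}\pm h_i$ satisfies (2) for all choices of signs. Suppose there are fixed points $z(v)\in\mathcal X$, $v\in\{-1,1\}^{\mathcal I}$, and constants $\Delta_i$ such that $|h_i|\le\Delta_i$ and $h_i(z(v))=\Delta_iv_i$ whenever $i\in Q$. Then, with $\rho_i=P(i\in Q)$,*

$$\epsilon_N^*(\mathcal D)\ge\frac16\sum_{i\in\mathcal I}\Delta_i\min\Big\{\rho_i,\sqrt{\rho_i/N}\Big\}.$$

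*Proof.* Let $\delta_i=\frac13\min\{1,(N\rho_i)^{-1/2}\}$. Under $P_v$, attach independent signs $y_i$ of mean $\delta_iv_i$ to the indices $i\in Q$, and set $F=-\sum_{i\in Q}y_ih_i$. The function $\bar h_i(x):=\mathbb E[\mathbf 1\{i\in Q\}h_i(x)]$ does not depend on $v$ and satisfies $|\bar h_i|\le\Delta_i\rho_i$. Moreover,

$$f(x)-f(z(v))=\sum_i\delta_i\big(\Delta_i\rho_i-v_i\bar h_i(x)\big).$$

Flipping $v_i$ changes the law of a sample by KL divergence $\rho_i\delta_i\log\frac{1+\delta_i}{1-\delta_i}\le3\rho_i\delta_i^2$. By Pinsker's inequality, it changes the law of $N$ samples by at most $1/2$ in total variation. For uniformly random $v$, every estimator therefore has $\mathbb E[v_i\bar h_i(\widehat x)]\le\Delta_i\rho_i/2$. Substituting proves the lemma. □

We use the lemma mainly with $z(v)\in\{-1,1\}^d$ and $|Q|\le1$. Say that the construction has *margin* $\Delta$ if, whenever $i\in Q$ and $v_i\ne v_i'$, the points $z(v)$ and $z(v')$ differ on at least $\Delta$ features of $S$. In that case the hypotheses hold with $\Delta_i=\Delta$: take $h_i(x)$ to be $\min_v\{\Delta v_i+\|x_S-z(v)_S\|_1\}$, clipped to $[-\Delta,\Delta]$.

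### A.1 Proof of Proposition 1

For part (a), apply Lemma 8 with $Q=S$, $z(v)=v$, and $h_j(x)=M_jx_j$. We turn to part (b).

**Choosing a code** Let $D=\lfloor k/64\rfloor\ge k/128$. For each block $B$ we choose a map from $D$-bit messages to codewords in $\{-1,1\}^B$. Call $S$ *good for $B$* if $S\subset B$, $|S|\ge k/4$, and the codewords of any two distinct messages differ on at least $|S|/4$ features of $S$.

Fix $S\subset B$ with $|S|\ge k/4$, and draw a uniformly random $\mathbb F_2$-linear code. By Hoeffding's inequality and a union bound over nonzero messages, $S$ fails to be good with probability at most $2^De^{-|S|/8}\le(2/e^2)^D\le1/2$. Averaging over $S$, we may fix codes for which

$$P(S\text{ is good for }B)\ge\frac1{4\tau}\quad\text{for every block }B. \tag{5}$$

**Applying the testing bound** Divide $v\in\{-1,1\}^{\tau D}$ into one message per block. Let $z(v)$ concatenate their codewords, with value $1$ outside the blocks. If $S$ is good for $B$, let $Q$ contain one uniformly chosen bit of $B$'s message; if it is good for no block, let $Q$ be empty. The margin is $k/16$, and $\rho_i\ge1/(4\tau D)$. Lemma 8 gives the lower bound $ck\min\{1,\sqrt{\tau D/N}\}$. □

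### A.2 Proof of Proposition 2

We use the decoding of multivariate polynomials along random curves [11]. Let $\mathbb F$ be the field with $k$ elements, identified linearly with $\mathbb F_2^b$, and take $\mathbb F^m\times[b]$ as the feature set. Draw a curve $\gamma:\mathbb F\to\mathbb F^m$ whose coordinates are independent uniform polynomials of degree less than $\kappa$. Independently draw uniform indices $i_s\in[b]$. The tokens are $J_s=(\gamma(s),i_s)$ for $s\in\mathbb F$, and any $\kappa$ of them are independent and uniform.

Fix $T\subset\mathbb F$ of size $u=\lfloor k/(32m\kappa b^2)\rfloor$. For $v\in\{-1,1\}^{T^m}$, let $g_v$ be the polynomial with individual degrees less than $u$ that takes the value $\mathbf 1\{v_a=1\}$ at each $a\in T^m$. Let $z(v)_{(a,i)}$ be $1$ or $-1$ according to the $i$th bit of $g_v(a)$.

Call the draw *good* if $\gamma$ is nonconstant and, for every nonzero univariate polynomial $g$ of degree less than $m\kappa u$, bit $i_s$ of $g(s)$ equals one for at least $k/(4b)$ values of $s$. Each such $g$ is nonzero at $k/2$ or more points. Its count is therefore a sum of independent indicators with mean at least $k/(2b)$, and it falls below $k/(4b)$ with probability at most $e^{-k/(16b)}$. There are at most $k^{m\kappa u}\le2^{k/(32b)}$ such polynomials. For large $b$, the draw is thus good with probability at least $1/2$, conditionally on any value of $\gamma(0)$.

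Let $Q=\{\gamma(0)\}$ if the draw is good and $\gamma(0)\in T^m$, and let $Q$ be empty otherwise. Then $\rho_a\ge k^{-m}/2$ for every $a\in T^m$. If $v$ and $v'$ differ at $a\in Q$, then $(g_v-g_{v'})\circ\gamma$ is nonzero and has degree less than $m\kappa u$. A nonconstant curve visits each point fewer than $\kappa$ times, so the margin is $k/(4b\kappa)$. Lemma 8 yields

$$\epsilon_N^*(\mathcal D)\ge c\,\frac{k}{b\kappa}\Big(\frac uk\Big)^m\min\Big\{1,\sqrt{k^m/N}\Big\},$$

which implies the claim because $k^m=d/b$. □

### A.3 Proof of Proposition 6

Use the codes of Appendix A.1. By (5) and independent thinning, we may declare a sample *active* for $B$ with probability exactly $1/(4\tau)$, and only when its support is good for $B$. Give an active sample a uniformly random subset $\mathcal V$ of the block's $2^D$ codewords, and set

$$F(x;\xi)=\max\Big\{0,\ \max_{z\in\mathcal V}\ \langle z_S,x_S\rangle-|S|/2\Big\}.$$

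Inactive samples have zero loss. The loss is convex, satisfies (2), and has minimum value $0$, attained at the origin. If $x$ equals a codeword $z$ on $B$, then a sample active for $B$ has loss $\mathbf 1\{z\in\mathcal V\}|S|/2$.

The expected number of samples active for $B$ is $N/(4\tau)\le D/2$, so with probability at least $1/2$ there are at most $D$ of them. In that case, each codeword is independently absent from all of their sets $\mathcal V$ with probability at least $2^{-D}$. Hence some codeword is absent with probability at least $1-1/e$.

Let $\widehat x$ equal an absent codeword on every block that has one, and zero elsewhere. Its empirical loss is zero. Each block assigned a codeword contributes at least $\frac1{4\tau}\cdot\frac12\cdot\frac k8$ to $f(\widehat x)$, so $\mathbb E f(\widehat x)\ge ck$. □

## B Proof of Theorem 3

We first make two reductions and define a sequence of scales. We then state three lemmas and deduce the theorem from them. Their proofs follow in Sections B.1–B.3.

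**Reductions** Setting $x_j=0$ for all features with $p_j<1/N$ changes the left side of (4) by at most $2\sum_{j:p_j<1/N}M_jp_j\le2\|r\|_1$. We may therefore assume $M_j=0$ for these features. Then $r_j=\sqrt{v_j/N}$ for all $j$, where $v_j:=p_jM_j^2$. Order the features so that $v_1\ge\dots\ge v_d$, and put $\mathsf M^2=\sum_jv_j$, which we may assume is positive.

Let $\mathcal G\subset\mathcal X$ be finite, and let $X\in\mathcal G$ be any function of the entire sample sequence. It suffices to prove

$$\mathbb E\sum_{t=1}^N\big[f_t(X)-F(X;\xi^t)\big]\le C\sqrt N\Big(\sum_j\sqrt{v_j}+k\sqrt\tau\,\log^{3/2}k\ \mathsf M\Big). \tag{6}$$

Indeed, we may take $X$ to maximize the sum and let $\mathcal G$ increase to a dense set. The same bound applies to $-F$. Both one-sided suprema are nonnegative because $F(0;\xi)=0$, so their sum bounds the supremum in (4).

**Scales** For $n\ge1$, divide the $j$th copy of $[-1,1]$ into $\lceil2^n/j\rceil$ intervals of equal length. Products of these intervals are *level-$n$ cells*. Their number is at most

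$$\prod_{j\le2^n}\frac{2^{n+1}}j\le(2e)^{2^n}\le\exp(2^{n+1}). \tag{7}$$

Let $w_{n,j}$ be $M_j$ times the interval length, so that $w_{n,j}\le2M_j\min\{1,j/2^n\}$.

Divide each interval further into $K=\lceil k\rceil$ equal pieces, and let $u_{n,j}(x)\in\{0,\dots,K-1\}$ index the piece containing $x_j$ within its interval. Define

$$\phi(u):=K^{-1/2}\big(\mathbf 1\{u\ge i\}\big)_{i=1}^{K-1},\qquad \psi_n(x):=\big(\sqrt{\pi_j}\,\phi(u_{n,j}(x))\big)_{j=1}^d,$$

so that $\|\psi_n(x)\|_2^2\le\tau$. For $n\ge0$, set

$$\beta_n:=\frac{2^n}\tau,\qquad \sigma_n^2:=\sum_jv_j\min\Big\{1,\frac j{2^n}\Big\}^2,\qquad s_n^2:=\sigma_n^2\min\Big\{k,\ 1+\frac{k^2\log k}{\beta_n}\Big\}.$$

The sequence $s_n$ is positive and nonincreasing, and $s_0^2=k\mathsf M^2$.

Call a distribution $\nu$ on $\mathcal G$ *$n$-stable* if it is supported on one level-$n$ cell and

$$\big\|\mathbb E_\nu[\psi_n\mid\mathcal E]-\mathbb E_\nu\psi_n\big\|_2^2\le\frac1{\beta_n}\log\frac1{\nu(\mathcal E)}\quad\text{whenever }\nu(\mathcal E)>0. \tag{8}$$

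**Three lemmas** We say that a random variable $\Delta$ has *scale* $a=a(\xi)\ge0$ if

$$\mathbb E\big[\cosh(\lambda\Delta)\,e^{-\lambda^2a^2}\big]\le1\quad\text{for all }\lambda\in\mathbb R.$$

If $|\Delta|\le a$, then $\Delta$ has scale $a$. Convexity of $\cosh$ gives a *sum rule*: if $|\Delta|\le\sum_{i=1}^m|\Delta_i|$ and each $\Delta_i$ has scale $a_i$, then $\Delta$ has scale $m\max_ia_i$.

The first lemma shows that stability, which concerns only coordinate marginals, forces every loss to concentrate on a fresh document.

**Lemma 9.** *For each $n\ge1$ there is a function $a_n$ of the document, with $\mathbb Ea_n^2\le Cs_n^2$, such that the following holds. For every $n$-stable $\nu$ there is a function $F_\nu(\xi)$ satisfying*

$$|F(x;\xi)-F_\nu(\xi)|\le\sum_{j\in S}w_{n,j}\quad\text{for all }x\in\operatorname{supp}\nu. \tag{9}$$

*Moreover, if $X\sim\nu$ is independent of a sample $\xi$ whose document has law $\mathcal D$, then $F(X;\xi)-F_\nu(\xi)$ has scale $a_n$.*

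The second lemma produces stable distributions at all levels at once. Fix $L\ge1$ and positive weights $\theta_1,\dots,\theta_L$ with $\sum_{m\ge n}\theta_m\le4\theta_n$ for each $n$. A *summary* of $X\sim\mu$ is a sequence $W=(W_1,\dots,W_L)$ of finite-valued random variables such that $W_{1:n}$ determines the level-$n$ cell of $X$. Define

$$\Phi(\mu):=\inf_W\sum_{n=1}^L\theta_n\Big[I(X;W_{1:n})+4\beta_n\,\mathbb E\operatorname{Var}\big(\psi_n(X)\mid W_{1:n}\big)\Big]. \tag{10}$$

**Lemma 10.** *The function $\Phi$ is measurable and satisfies $0\le\Phi\le8\sum_n\theta_n2^n$. The infimum is attained, and for a minimizer $W$, every conditional law of $X$ given $W_{1:n}$ is $n$-stable. If $\xi$ is conditionally independent of this $W$ given $X$, and $\mu_\xi$ is the law of $X$ given $\xi$, then*

$$\sum_{n=1}^L\theta_nI(W_{1:n};\xi)\le\Phi(\mu)-\mathbb E\,\Phi(\mu_\xi). \tag{11}$$

The third lemma converts concentration and information into a bound on bias.

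**Lemma 11.** *Let $\mathbb E_1$ denote expectation under a joint law of $(W,\xi)$, and $\mathbb E_0$ expectation under the product of its marginals. If a bounded function $\Delta(W,\xi)$ has scale $a$ under $\mathbb E_0$, then for every $\theta>0$,*

$$\mathbb E_0\Delta-\mathbb E_1\Delta\le\theta I(W;\xi)+\frac4\theta\,\mathbb Ea^2.$$

**Chaining within one round** Choose $\theta_n=s_{n-1}\sqrt{N/2^n}$. These weights satisfy $\theta_{n+1}\le\theta_n/\sqrt2$, and hence $\sum_{m\ge n}\theta_m\le4\theta_n$.

Fix $t$ and condition on $\xi^1,\dots,\xi^{t-1}$. Write $\xi=\xi^t$, and let $\mu_t$ be the conditional law of $X$. Generate a minimizing summary for $\Phi(\mu_t)$ from $X$ using fresh randomness. Let $\mathbb E_1$ refer to the resulting joint law, and let $\mathbb E_0$ refer to the law with the same marginals under which $(X,W)$ is independent of $\xi$. The conditional expectation of the $t$th term of (6) is then $\mathbb E_0F(X;\xi)-\mathbb E_1F(X;\xi)$.

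Let $\nu_n$ be the law of $X$ given $W_{1:n}$, and put $G_n=F_{\nu_n}(\xi)$ and $G_0=0$. Under $\mathbb E_0$, Lemmas 9 and 10 show that $F(X;\xi)-G_n$ has scale $a_n$ for $n\ge1$. For $n=0$ it has scale $a_0:=\sum_{j\in S}M_j$. Assumption B gives

$$\mathbb Ea_0^2\le\mathbb E\Big[\ell\sum_{j\in S}M_j^2\Big]\le k\mathsf M^2=s_0^2.$$

The difference $G_n-G_{n-1}$ is a function of $(W_{1:n},\xi)$, and by the sum rule it has scale $2\max\{a_n,a_{n-1}\}$. Apply Lemma 11 to each difference and (9) to the remainder $F-G_L$. This gives

$$\mathbb E_0F-\mathbb E_1F\le\sum_{n=1}^L\Big[\theta_nI(W_{1:n};\xi)+\frac{Cs_{n-1}^2}{\theta_n}\Big]+2\sum_jp_jw_{L,j}.$$

By (11), the information terms total at most $\Phi(\mu_t)-\mathbb E_1\Phi(\mu_{t+1})$. We take expectations and sum over $t$, so that these terms telescope. The left side of (6) is therefore at most

$$8\sum_{n=1}^L\theta_n2^n+CN\sum_{n=1}^L\frac{s_{n-1}^2}{\theta_n}+2N\sum_jp_jw_{L,j}.$$

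Substituting the weights and letting $L\to\infty$ bounds it by $C\sqrt N\sum_{n\ge0}2^{n/2}s_n$.

**Summing over scales** We split this sum into three ranges.

- For $2^n\le k\tau\log k$, we use $s_n\le\sqrt k\,\mathsf M$. These terms total at most $Ck\sqrt{\tau\log k}\,\mathsf M$.
- For $k\tau\log k<2^n\le k^2\tau\log k$, we have $2^ns_n^2\le2k^2\tau\log k\ \mathsf M^2$. There are at most $1+\log_2k$ such terms, and they total at most $Ck\sqrt\tau\log^{3/2}k\ \mathsf M$.
- For larger $n$, we have $s_n\le\sqrt2\,\sigma_n$.

For the last range, group the features according to $2^g\le j<2^{g+1}$, setting $v_j=0$ for $j>d$. Monotonicity of $v_j$ gives

$$\sum_{n\ge0}2^{n/2}\sigma_n\le\sum_{g\ge0}2^{g/2}\sqrt{v_{2^g}}\sum_{n\ge0}2^{n/2}\min\{1,2^{g+1-n}\}\le C\sum_{g\ge0}2^g\sqrt{v_{2^g}}\le C\sum_j\sqrt{v_j}.$$

This proves (6) and the theorem. □

### B.1 Proof of Lemma 9

We suppress the index $n$ and write $U_j=u_j(X)$. For $u\in\{0,\dots,K-1\}^d$, let $G(u)$ be the value of $F(\cdot;\xi)$ at the point whose coordinates are the left endpoints of the pieces $u_j$ in the cell supporting $\nu$. The function $G$ depends only on $u_S$, and changing $u_j$ by one changes it by at most $w_j/K$.

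Let $U'$ have independent coordinates with the same marginals as $U$, and define $F_\nu(\xi):=\mathbb E_{U'}G(U')$. This is an average of loss values over the closure of the cell, so (9) holds.

Put $V=\sum_{j\in S}w_j^2$. Assumption B gives

$$\mathbb E[\ell^iV]=\sum_jw_j^2p_j\,\mathbb E[\ell^i\mid j\in S]\le4k^i\sigma^2\qquad(i=0,1,2). \tag{12}$$

By (9), one valid scale is $\sqrt{\ell V}$, whose second moment is at most $4k\sigma^2$. It remains to find a scale, not depending on $\nu$, with second moment at most $C\sigma^2(1+k^2\log k/\beta)$. We then use whichever has the smaller second moment. All quantities below vanish for an empty document, so assume $\ell\ge1$.

Let $S_s=\{J_1,\dots,J_s\}$ and $b_s=w_{J_s}\mathbf 1\{J_s\notin S_{s-1}\}$, so that $V=\sum_sb_s^2$. Treating the index sets as fixed in expectations under $\nu$, define

$$\delta_s(j):=\big\|\mathbb E_\nu[\phi(U_j)\mid U_{S_{s-1}}]-\mathbb E_\nu\phi(U_j)\big\|_2\le1,\qquad Y_s:=b_s\,\delta_s(J_s).$$

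Let $\Gamma:=-\log\nu\{x:u_S(x)=U_S\}$. The observed pattern on $S_{s-1}$ has probability at least $e^{-\Gamma}$, so stability (8) implies

$$\sum_j\pi_j\delta_s(j)^2\le\Gamma/\beta. \tag{13}$$

**Revealing the coordinates** Condition on $\xi$. Replace the coordinates of $U'$ by those of $U$ in token order, averaging $G$ over the coordinates not yet replaced. This passes from $F_\nu(\xi)$ to $G(U)$.

A repeated token changes nothing. If $J_s=j$ is new, the increment is $h(U_j)-\mathbb Eh(U_j')$, where $h$ is determined by $\xi$ and $U_{S_{s-1}}$ and satisfies $|h(i)-h(i-1)|\le w_j/K$. We can write $h(u)=h(0)+\langle g,\phi(u)\rangle$ with $\|g\|_2\le w_j$. Given $U_{S_{s-1}}$, the increment therefore has mean at most $Y_s$ in absolute value, and it lies in an interval of length $b_s$.

Let $Z_1$ be the sum of the increments after subtracting their conditional means. Hoeffding's lemma gives $\mathbb E[e^{\lambda Z_1}\mid\xi]\le e^{\lambda^2V/8}$ for all real $\lambda$. Thus $Z_1$ has scale $\sqrt V$, and

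$$|G(U)-F_\nu(\xi)|\le|Z_1|+\sum_sY_s. \tag{14}$$

**Revealing the tokens** The variables $Y_s$ do not depend on the labels, so we now use the filtration $\mathcal F_s$ generated by $(U,\ell,J_1,\dots,J_s)$. Let $q_s=\mathbb E[b_s^2\mid\mathcal F_{s-1}]$ and $\widetilde V=\sum_sq_s$. Since $U$ is independent of the document, $\widetilde V$ is a function of the document alone. Also $\mathbb E[\widetilde V\mid\ell]=\mathbb E[V\mid\ell]$, so the bounds in (12) hold for $\widetilde V$ as well. Write

$$\sum_sY_s=Z_2+Z_3,\qquad Z_3:=\sum_s\mathbb E[Y_s\mid\mathcal F_{s-1}].$$

We bound $Z_2$ by the self-normalization argument of [5]. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. Since $0\le Y_s\le b_s$, it gives

$$\mathbb E\big[e^{\lambda Y_s-\lambda^2b_s^2/2}\mid\mathcal F_{s-1}\big]\le\exp\big(\lambda\,\mathbb E[Y_s\mid\mathcal F_{s-1}]+\lambda^2q_s/2\big).$$

Iterating, $\mathbb E\exp(\lambda Z_2-\lambda^2(V+\widetilde V)/2)\le1$ for all real $\lambda$. Hence $Z_2$ has scale $(V+\widetilde V)^{1/2}$.

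**Bounding the predictable part** Cauchy–Schwarz, Assumption A, and (13) give

$$0\le Z_3\le\sum_s\Big(q_s\sum_j\pi_j\delta_s(j)^2\Big)^{1/2}\le\sqrt{\ell\widetilde V\Gamma/\beta}=\zeta\sqrt{\Gamma'},$$

where $\zeta^2:=\ell^2\widetilde V\log K/\beta$ and $\Gamma':=\Gamma/(\ell\log K)$.

The expectation $\mathbb E[e^\Gamma\mid\xi]$ counts the possible patterns on $S$, so it is at most $K^\ell$. Since $\ell\log K\ge1$, Jensen's inequality gives $\mathbb E[e^{\Gamma'}\mid\xi]\le e$, and hence $\mathbb E[(\Gamma')^i\mid\xi]\le e\cdot i!$. Using $(2i)!\ge2^i(i!)^2$, we obtain

$$\mathbb E[\cosh(\lambda Z_3)\mid\xi]\le1+e\sum_{i\ge1}\frac{(\lambda^2\zeta^2/2)^i}{i!}\le\exp(e\lambda^2\zeta^2/2).$$

Thus $Z_3$ has scale $2\zeta$.

Finally, the rounding error satisfies $|F(X;\xi)-G(U)|\le\sqrt{\ell V}/K$. By (14) and the sum rule, $F(X;\xi)-F_\nu(\xi)$ has scale

$$4\max\Big\{\sqrt{\ell V}/K,\ (V+\widetilde V)^{1/2},\ 2\zeta\Big\}.$$

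This depends only on the document and not on $\nu$. By (12), its second moment is at most $C\sigma^2(1+k^2\log k/\beta)$. □

### B.2 Proof of Lemma 10

Taking $W_n$ to be the level-$n$ cell gives $I(X;W_{1:n})\le4\cdot2^n$ by (7). The variance in (10) is at most $\tau$, so $0\le\Phi\le8\sum_n\theta_n2^n$.

**Existence** The conditional laws $\nu_n$ of $X$ given $W_{1:n}$ form a finitely supported martingale in the simplex over $\mathcal G$, starting at $\mu$. Conversely, every such martingale is realized by taking $W_n=\nu_n$ and drawing $X$ from $\nu_L$. The objective equals $H(\mu)\sum_n\theta_n+\sum_n\mathbb Eh_n(\nu_n)$, where

$$h_n(\nu)=\theta_n\big[-H(\nu)+4\beta_n\operatorname{Var}_\nu(\psi_n)\big]$$

if $\nu$ is supported on one level-$n$ cell, and $h_n(\nu)=+\infty$ otherwise.

Each $h_n$ is lower semicontinuous and bounded below. By Carathéodory's theorem and compactness, the convex envelope of such a function on a simplex is lower semicontinuous and is attained by a finite mixture. Set $g_{L+1}=0$, and let $g_n$ be the convex envelope of $h_n+g_{n+1}$. Backward induction shows that $\Phi(\mu)=H(\mu)\sum_n\theta_n+g_1(\mu)$ and that the infimum is attained. In particular, $\Phi$ is measurable.

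**Stability** Fix a minimizer and a value $w$ of $W_{1:n}$ with probability $\rho>0$. Let $\nu$ be the corresponding conditional law, and let $\mathcal E$ have $\nu(\mathcal E)=q>0$. Using fresh randomness, define a bit $Z$ that equals one with probability $\eta$ when $W_{1:n}=w$ and $X\in\mathcal E$, and is zero otherwise. Append $Z$ to $W_n$.

With $h_2$ denoting binary entropy, the information at each level $m\ge n$ increases by

$$I(X;Z\mid W_{1:m})\le H(Z\mid W_{1:n})-H(Z\mid X,W_{1:n})=\rho\big[h_2(\eta q)-q\,h_2(\eta)\big]=\rho\eta q\log\frac1q+o(\eta).$$

No expected conditional variance increases. By the law of total variance, the one at level $n$ decreases by at least $\rho\eta q\,\|\mathbb E_\nu[\psi_n\mid\mathcal E]-\mathbb E_\nu\psi_n\|_2^2$. Letting $\eta\to0$, optimality implies

$$4\theta_n\beta_n\big\|\mathbb E_\nu[\psi_n\mid\mathcal E]-\mathbb E_\nu\psi_n\big\|_2^2\le\Big(\sum_{m\ge n}\theta_m\Big)\log\frac1q\le4\theta_n\log\frac1q.$$

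This is (8).

**Decrease of the potential** This step follows [1]. The same conditional law of $W$ given $X$ defines a summary under $\mu_\xi$. Conditional independence gives

$$I(X;W_{1:n}\mid\xi)=I(X;W_{1:n})-I(W_{1:n};\xi),$$

and conditioning on $\xi$ cannot increase the expected variances in (10). Averaging the resulting upper bound on $\Phi(\mu_\xi)$ proves (11). □

### B.3 Proof of Lemma 11

Let $Z=\mathbb E_0[\Delta\mid\xi]-\Delta$, and let $\Delta'$ be a conditionally independent copy of $\Delta$ given $\xi$ under $\mathbb E_0$. Jensen's inequality, symmetry, and convexity of $\cosh$ give

$$\mathbb E_0[e^{\lambda Z}\mid\xi]\le\mathbb E_0\big[\cosh(\lambda(\Delta'-\Delta))\mid\xi\big]\le\mathbb E_0[\cosh(2\lambda\Delta)\mid\xi].$$

Hence $\mathbb E_0\exp(\lambda Z-4\lambda^2a^2)\le1$. The variational formula for relative entropy then gives $\lambda\mathbb E_1Z-4\lambda^2\mathbb Ea^2\le I(W;\xi)$. The law of $\xi$ is the same under both measures, so $\mathbb E_1Z=\mathbb E_0\Delta-\mathbb E_1\Delta$. Taking $\lambda=1/\theta$ completes the proof. □

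## C Proofs of the consequences of Theorem 3

Throughout, we also use the trivial error bound $2\sum_jM_jp_j$, which follows from (2).

### C.1 Proof of Corollary 4

Since $\sum_jp_j\le k$, we have $\|r\|_1\le\sqrt{kd/N}$ and $\|r\|_2\le\sqrt{k/N}$. Theorem 3 and the trivial bound give the upper bound.

The block model satisfies Assumption A with $\pi_j=\tau/d$. Each block has at least $k$ features, so $\mathbb E|S|\ge(1-1/e)k$. By symmetry $p_j\ge(1-1/e)k/d$, and hence $\|r\|_1\ge c\min\{k,\sqrt{kd/N}\}$. As $|S|\le k$, the bound on $\mathbb E|S|$ also gives $P(|S|\ge k/4)\ge1/2$. Both parts of Proposition 1 now apply, and together they yield the lower bound. □

### C.2 Proof of Corollary 5

Let $\Lambda=\sum_jp_j\ge1/2$. Theorem 3 applies with $\tau=1$ and $k$ of order $\Lambda$, and $\|r\|_2\le\sqrt{\Lambda/N}$. Constants below may depend on $\alpha$.

If $\alpha>1$, then $k=O(1)$, and $\|r\|_2\le\|r\|_1$ suffices. If $1/2<\alpha\le1$, let $m=\lceil d/2\rceil$ for $\alpha<1$ and $m=\lceil\sqrt d\rceil$ for $\alpha=1$, so that $\sum_{j\ge m}p_j\ge c\Lambda$. When $Np_m\le1$, we have $\|r\|_1\ge c\Lambda$, and the trivial bound suffices. Otherwise $\|r\|_1\ge m\sqrt{p_m/N}$, and

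$$\frac{k\log^{3/2}k\ \|r\|_2}{\|r\|_1}\le\frac{C\Lambda^{3/2}\log^{3/2}k}{m^{1-\alpha/2}}.$$

This is $O(d^{1/2-\alpha}\log^{3/2}(2d))$ for $\alpha<1$ and $O(d^{-1/4}\log^3(2d))$ for $\alpha=1$, so it is bounded. Together with Proposition 1(a), this proves part (1).

For part (2), $\Lambda$ is of order $d^{1-\alpha}$, and $\|r\|_1$ is of order $d^{1-\alpha/2}/\sqrt N$. Theorem 3 gives the upper bound. For large $d$, Chebyshev's inequality gives $P(|S|\ge\Lambda/4)\ge1/2$. Proposition 1(b), with one block and $k=\Lambda$, gives the lower bound $c\Lambda^{3/2}/\sqrt N$. □

### C.3 Proof of Theorem 7

We use the minimax duality argument of Abernethy et al. [16]. Fix $\eta>0$ and a finite $\eta$-net $\mathcal G$ of $\mathcal X$ in the maximum norm. For each $S\subset[d]$, the Arzelà–Ascoli theorem provides a finite uniform $\eta$-net $\mathcal L(S)$ within the losses that satisfy (2) and vanish at zero. The learner plays in $\mathcal G$ and rounds each observed loss to $\mathcal L(S)$. This changes the regret by at most $CN\eta(1+\sum_jM_j)$, so it suffices to study the finite game.

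Set $\mathcal R_N(F_{1:N})=-\min_{x\in\mathcal G}\sum_tF_t(x)$, and recursively define

$$\mathcal R_{t-1}(F_{1:t-1})=\min_q\max_\chi\ \mathbb E\big[F_t(x)+\mathcal R_t(F_{1:t})\big].$$

Here $x$ is drawn from a distribution $q$ on $\mathcal G$. Independently, a document is drawn from $\mathcal D$, and $F_t$ is drawn from a distribution $\chi(\cdot\mid S)$ on $\mathcal L(S)$. By backward induction, playing the minimizing $q$ in each round guarantees expected regret at most $\mathcal R_0$ against every adversary.

Von Neumann's minimax theorem lets us exchange the minimum and maximum at each step. The maximizing kernels define a $\mathcal D$-adapted sequence, for which

$$\mathcal R_0=\mathbb E\Big[\sum_t\min_{x\in\mathcal G}f_t(x)-\min_{x\in\mathcal G}\sum_tF_t(x)\Big]\le\mathbb E\max_{x\in\mathcal G}\sum_t\big(f_t(x)-F_t(x)\big).$$

Theorem 3 bounds the right side. If $r\ne0$, taking $\eta$ small enough absorbs the rounding error into the constant. If $r=0$, all losses vanish almost surely and there is nothing to prove. □
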